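# On the Strength of Causal Asymmetry in the Post-Nonlinear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear (PNL) causal model can orient a pair of variables because, outside a short list of exceptions, the residual fitted in the wrong direction stays dependent on the supposed cause. We ask how much dependence remains, and call the least remaining mutual information the margin. We give a formula for the margin, valid at every noise level, with an additive error that does not depend on the distribution of the cause. We also find exact leading terms for weak and for strong noise. If the mechanism is not invertible, the margin grows like $\kappa_0\log(1/\sigma)$ as the noise level $\sigma$ tends to zero, where $\kappa_0$ is the error probability of guessing the sign of the slope from the noiseless effect. If the mechanism is invertible and the densities are smooth, reducing the noise destroys the evidence: the margin vanishes like $\sigma^2$ for non-Gaussian noise and like $\sigma^6$ for Gaussian noise.

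## 1 INTRODUCTION

A functional causal model reveals a causal direction when it fits the data in that direction only. In the post-nonlinear (PNL) model, a cause $x$ generates its effect $y$ by

$$y=f_2\big(f_1(x)+\sigma e\big),\tag{1}$$

where $f_1$ is the mechanism, $f_2$ is an invertible distortion, and $\sigma e$ is a disturbance independent of $x$. To examine the opposite direction, one minimizes the mutual information between $y$ and a residual $l_2(x)-l_1(y)$. Zhang and Hyvärinen (2009) listed the five situations in which, under smoothness assumptions, this residual can be exactly independent of $y$. They deduced that a non-invertible $f_1$ always makes the direction identifiable.

These results leave open the value of the minimum, which is the signal on which the method relies. Minimizing it is equivalent to maximizing the likelihood (Zhang et al., 2015), so it is the expected log-likelihood advantage of the true direction per observation. For additive noise models, the corresponding quantity appears in the consistency theory of Kpotufe et al. (2014), and Jakobsen et al. (2022) study it as the identifiability gap. For PNL models, Keropyan et al. (2023) assume a positive lower bound on a kernel analogue. We know of no earlier determination of its size in the PNL model, where the minimization includes an arbitrary distortion $l_2$.

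In this paper we show that the size is governed by whether $f_1$ folds. The wrong direction can account for all increasing pieces of $f_1$ at once, or for all decreasing pieces, and it pays for the pieces it leaves out. This gives a formula that holds up to a bounded error at every noise level. When there is no fold, the asymmetry is a higher-order effect, and we compute it exactly in both noise limits. Unlike the low-noise asymmetries of Daniušis et al. (2010) and Blöbaum et al. (2018), ours need no independence postulate linking the mechanism to the distribution of the cause.

Several tools come from other areas. Efron (1982) studied when a one-parameter family can be transformed into a translation family, and our best wrong-direction fit for weak Gaussian noise is a variance-stabilizing transformation (cf. Anscombe, 1948). One lower bound cancels an unknown shift by taking a difference, as in sum-difference arguments (Katz & Tao, 1999). Two others use the commutativity that underlies transformations rendering curves parallel (Levine, 1970). All lower bounds hold without any differentiability of $l_1$ or $l_2$.

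## 2 THE MARGIN

**Notation.** Put $t=f_1(x)$ and $z=t+\sigma e=f_2^{-1}(y)$. We write $I$ for mutual information, $D$ for Kullback–Leibler divergence, and $H$ and $h$ for discrete and differential entropy. The entropy of the standard Gaussian is $c_0=\frac12(1+\log2\pi)$, and $J(e)=c_0-h(e)$ is the negentropy of $e$. The following is assumed throughout.

**A1.** The cause has a positive density on an open interval $\mathcal X$, $f_1$ is continuous, and $Et^2<\infty$. The variable $e$ has mean 0, variance 1, and a density with finite entropy.

**Definition 1** *The margin of the model (1) is*

$$\Delta=\inf_{l_1,l_2} I\big(y;\ l_2(x)-l_1(y)\big),$$

*where $l_1$ is measurable and $l_2$ is continuous and one-to-one on $\mathcal X$.*

We may take $l_2$ increasing and replace $y$ by $z$. If $f_1$ is invertible, we may also replace $x$ by $t$, so that the shape of $f_1$ matters only through the law of $t$.

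The margin is also a divergence from the reversed model. Let $P_z$ be the law of $x$ given $z$. For a continuous, strictly increasing distribution function $G$, let $Q_z$ have distribution function $G(l_2(x)-l_1(z))$, with any missing mass placed at the ends of $\mathcal X$. If $P_r$ is the law of $r=l_2(x)-l_1(z)$, then $E\,D(P_z\|Q_z)=I(z;r)+D(P_r\|G)$. The last term becomes arbitrarily small when $G$ is $P_r$ mixed with a small Gaussian component. Hence

$$\Delta=\inf_{l_1,l_2,G}E\,D(P_z\|Q_z).\tag{2}$$

Table 1 collects the limits obtained below.

Table 1: Leading term of the margin for a Gaussian disturbance. Symbols and assumptions are given in the cited results.

| | $\sigma\to0$ | $\sigma\to\infty$ |
|---|---|---|
| $f_1$ not invertible | $\kappa_0\log(1/\sigma)$ (Corollary 4) | $\min(\operatorname{Var}f^\uparrow,\operatorname{Var}f^\downarrow)/(2\sigma^2)$ (Theorem 8) |
| $f_1$ invertible | $\sigma^6\operatorname{Var}\eta'''(t)/48$ (Theorem 6) | $E\tau_\perp^2/(4\sigma^4)$ (Theorem 9) |

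We begin with the estimate that holds for every $\sigma$.

**Definition 2** *Suppose $\mathcal X$ is split into $k$ intervals on each of which $f_1$ is monotone. Let $s=\pm1$ be the direction of monotonicity on the interval containing $x$. Let $\hat s(z)$ be the more probable value of $s$ given $z$, and let $\kappa=P(s\ne\hat s(z))\le\frac12$. The fold entropy is*

$$\Phi=\kappa\,H\big(\lfloor z/\sigma\rfloor\ \big|\ s\ne\hat s(z)\big),$$

*with $\Phi=0$ if $\kappa=0$.*

**Theorem 3** *If $f_1$ has $k$ monotone pieces, then for every $\sigma>0$,*

$$-\log k-\tfrac32\ \le\ \Delta-\Phi\ \le\ \log k+J(e)+\tfrac72 .$$

All proofs are in the Appendix. The next two corollaries keep the hypothesis of this theorem.

**Corollary 4** *Suppose $t$ has a density, and let $\rho_\pm$ be its sub-densities on the events $s=\pm1$. Then*

$$\lim_{\sigma\to0}\frac{\Delta}{\log(1/\sigma)}=\kappa_0:=\int\min(\rho_+,\rho_-).$$

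If $f_1$ is also continuously differentiable and not invertible, then $\rho_+$ and $\rho_-$ are both positive almost everywhere on an interval next to a turning value, so $\kappa_0>0$. This quantifies Corollary 10 of Zhang and Hyvärinen (2009).

**Corollary 5** *We always have $\Delta\le\frac12I(x;y)+\log k+J(e)+5$. If $f_1$ is monotone, then $\Delta\le J(e)+\frac72$.*

Thus the wrong direction explains at least half of the dependence, up to a bounded term. For a monotone mechanism, no choice of the cause or of the noise level makes the margin large.

## 3 INVERTIBLE MECHANISMS AND WEAK NOISE

We now look inside the bounded term, under two regularity assumptions.

**A2.** The density $p_e$ is positive on $\mathbb R$, its score $\ell=(\log p_e)'$ has a bounded continuous derivative, and $Ee^4<\infty$.

**A3.** The variable $t$ has density $\exp\eta$ on $\mathbb R$, where $\eta''$, $\eta'''$ and $\eta''''$ are bounded and continuous.

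**Theorem 6** *Suppose $f_1$ is invertible and A2 and A3 hold.*

*(i) As $\sigma\to0$,*

$$\frac{\Delta}{\sigma^2}\to\frac{c(e)}2\,E\eta'(t)^2,\qquad c(e)=\min_{\alpha,\beta\in\mathbb R}E\big[e+\alpha\ell(e)+\beta(1+e\ell(e))\big]^2 .$$

*This limit is zero if and only if $e$ is Gaussian.*

*(ii) If $e$ is Gaussian, then*

$$\frac{\Delta}{\sigma^6}\to\frac1{48}\operatorname{Var}\eta'''(t).$$

*This limit is zero if and only if $t$ is Gaussian.*

The exponents have a simple explanation. Given $z$, the law of $e$ is tilted by approximately $\exp(-\sigma\eta'(z)e)$. The reversed model absorbs changes of location through $l_1$ and changes of scale through $l_2$, and $c(e)$ measures what is left. For Gaussian noise the first-order effect is a shift and the second-order effect is a rescaling. The first visible effect is then a skewness of order $\sigma^3$ that varies with $z$. The one exception in (ii) is the linear Gaussian situation of Zhang and Hyvärinen (2009).

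**Corollary 7** *In Theorem 6, suppose that $t$ and $e$ are not both Gaussian. If a test of the hypothesis "$y\to x$ follows a PNL model" has level $\alpha<\frac12$ and power at least $1-\alpha$ against (1), then its sample size satisfies*

$$n\ge(1+o(1))\,\frac{1-2\alpha}{\Delta}\log\frac{1-\alpha}{\alpha}\qquad(\sigma\to0).$$

## 4 STRONG NOISE

Under strong noise, what counts is whether the mechanism has trends in both directions. Let $f^\uparrow$ and $f^\downarrow$ be the least-squares approximations to $f_1(x)$ by nondecreasing and nonincreasing functions of $x$.

**Theorem 8** *If $e$ is Gaussian, then as $\sigma\to\infty$,*

$$\sigma^2\Delta\to\tfrac12\min\big(\operatorname{Var}f^\uparrow,\operatorname{Var}f^\downarrow\big).$$

The limit vanishes exactly when $E[t\mid x>c]-Et$ does not change sign as $c$ varies. A small fold in an otherwise increasing mechanism therefore dominates under weak noise but is invisible at this order.

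For invertible mechanisms we compute the next term. Center $t$, let $p$ be its density, and let

$$\tau(t)=-\frac1{p(t)}\int_{-\infty}^t v\,p(v)\,dv$$

be its Stein kernel (Stein, 1986). Write $\tau=E\tau+\gamma t+\tau_\perp$, with $\tau_\perp$ orthogonal to $1$ and $t$ in $L^2(p)$.

**Theorem 9** *Suppose $e$ is Gaussian, $f_1$ is invertible, and $p$ is supported on a compact interval on which it is smooth and positive. Then as $\sigma\to\infty$,*

$$\sigma^4\Delta\to\tfrac14E\tau_\perp(t)^2>0 .$$

## 5 EXAMPLES

### 5.1 A MECHANISM WITH A FOLD

Let $f_1(x)=x^2$ and $x\sim N(\mu,1)$ with $\mu\ge0$. Given $t$, the positive root is at least as probable as the negative one, so $\kappa_0=P(x<0)$. For $\mu=0$ we get $\Delta\sim\frac12\log(1/\sigma)\sim\frac12I(x;y)$. The factor $\frac12$ in Corollary 5 is therefore sharp.

### 5.2 INVERTIBLE MECHANISMS

Let $t$ be standard logistic, with distribution function $F$. Then $\eta'=1-2F$ and $\eta'''=-2F(1-F)(1-2F)$, so $E\eta'^2=1/3$ and $\operatorname{Var}\eta'''=2/105$. For symmetric noise, $c(e)=1-1/E\ell^2$. Theorem 6 gives

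$$\Delta\sim\frac{1-9/\pi^2}{6}\,\sigma^2\quad\text{(logistic }e),\qquad \Delta\sim\frac{\sigma^6}{2520}\quad\text{(Gaussian }e).$$

To indicate the scale, inserting $\sigma=\frac12$ and $\alpha=0.05$ in the leading term of Corollary 7 gives about $4\times10^5$ observations for Gaussian noise.

If instead $t$ is uniform on $[-1,1]$, then $\tau=(1-t^2)/2$, and Theorem 9 gives $\Delta\sim1/(180\sigma^4)$ under strong Gaussian noise.

## 6 CONCLUSION

Identifiable PNL models differ greatly in the evidence they carry about the causal direction. A fold gives evidence that grows without bound as the noise decreases, at a rate set by a classification error. With an invertible mechanism the evidence is bounded, and for smooth densities it disappears as the relation becomes deterministic. Our sample sizes are necessary ones, and we have not constructed tests that attain them. The next term under strong noise also remains open for non-invertible mechanisms whose limit in Theorem 8 is zero.

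## APPENDIX: PROOFS

We use two forms of the Gaussian maximum entropy bound. If $\hat\xi$ is a function of $\zeta$, then

$$h(\xi\mid\zeta)\le c_0+\log\|\xi-\hat\xi\|_2,\qquad H(\lfloor\xi\rfloor\mid\zeta)\le c_0+\log(1+\|\xi-\hat\xi\|_2).\tag{3}$$

The second follows from the first by adding an independent uniform variable on $[0,1]$ to $\lfloor\xi\rfloor$.

**Proof of Theorem 3:** Rescale so that $\sigma=1$. Let $p_\pm$ be the sub-densities of $z$ on $s=\pm1$, and put $\nu=\min(p_+,p_-)$. Then $\int\nu=\kappa$, and $\nu/\kappa$ is the density of $z$ given $s\ne\hat s(z)$.

*Lower bound.* We may assume $\kappa>0$. Fix $l_1$ and an increasing $l_2$, and put $r=l_2(x)-l_1(z)$. Draw $z^*$ from $\nu/\kappa$. Given $z^*$, draw $x^+$ and $x^-$ independently from the laws of $x$ given $z=z^*$ and $s=\pm1$. Let $r^\pm=l_2(x^\pm)-l_1(z^*)$. Their difference $d=l_2(x^+)-l_2(x^-)$ does not involve $l_1$. We have

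$$\begin{aligned}I(z;r)+\log2&\ge I(z;r\mid s)\ge\int\nu(z)\sum_\pm D(P_{r|z,\pm}\|P_{r|\pm})\,dz\\&\ge\kappa I(z^*;r^+,r^-)\ge\kappa I(\lfloor z^*\rfloor;d)=\Phi-\kappa H(\lfloor z^*\rfloor\mid d).\end{aligned}\tag{4}$$

The third inequality holds because the sum is the divergence of the conditional law of $(r^+,r^-)$ from a fixed product law.

We show that $d$ locates $z^*$. Let $\mathcal X^\pm$ be the pieces containing $x^\pm$, and define

$$\hat z=\sup\big\{\min(f_1(a),f_1(b)):\ a\in\mathcal X^+,\ b\in\mathcal X^-,\ l_2(a)-l_2(b)\le d\big\}.$$

For fixed pieces this is a monotone function of $d$. If $f_1(a)>f_1(x^+)$ and $f_1(b)>f_1(x^-)$, then $a>x^+$ and $b<x^-$, so $l_2(a)-l_2(b)>d$. Hence $\hat z$ lies between $f_1(x^+)$ and $f_1(x^-)$. Since $\nu\le p_\pm$,

$$\kappa E(z^*-\hat z)^2\le\kappa\sum_\pm E\big(z^*-f_1(x^\pm)\big)^2\le Ee^2=1 .$$

There are at most $k^2/4$ pairs of pieces. By (3) and $\kappa\le\frac12$,

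$$\kappa H(\lfloor z^*\rfloor\mid d)\le\kappa\big[\log(k^2/4)+c_0+\kappa^{-1/2}\big]\le\log(k/2)+\tfrac32 .$$

Inserting this in (4) proves the lower bound.

*Upper bound.* Let $j$ index the piece containing $x$. Choose constants $o_j$ such that $V=sf_1+o_j$ is continuous on $\mathcal X$. Then $V$ is nondecreasing, and the nonempty level sets of $N=\lfloor V(x)\rfloor$ are consecutive intervals of positive length. On $\{N=n\}$, define $l_2$ as $n$ plus the distribution function of $x$ given $N=n$. This $l_2$ is continuous and strictly increasing, with $|l_2-V|\le1$ and $h(l_2(x))=H(N)<\infty$. Take $l_1(z)=\hat s(z)z$.

Since $f_1$ varies by at most 1 on each level set, $\operatorname{Var}(z\mid N)\le5/4$. Therefore

$$I(x;z)=h(z)-h(e)\le H(N)+J(e)+\tfrac12\log\tfrac54,$$

and so $h(r\mid z)=H(N)-I(x;z)\ge-J(e)-\frac12\log\frac54$.

Let $B$ be the indicator of $s\ne\hat s(z)$. From $V=o_j+sz-se$ we get

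$$r=o_j+2Bs\big(\lfloor z\rfloor+\tfrac12\big)-se+\xi,\qquad|\xi|\le2 .$$

The first two terms are determined by $(j,B,B\lfloor z\rfloor)$, whose entropy is at most $\log k+\log2+\Phi$. By (3), $h(r)\le\Phi+\log k+\log6+c_0$. Finally, $I(z;r)=h(r)-h(r\mid z)$ and $\log6+c_0+\frac12\log\frac54<\frac72$. ∎

**Proof of Corollary 4:** Define $p_\pm$, $\nu$ and $z^*$ as above, without rescaling. As $\sigma\to0$, $p_\pm\to\rho_\pm$ in $L^1$. Thus $\nu$ converges in $L^1$ and $\kappa\to\kappa_0$. Since $E(z^*)^2\le C/\kappa$, (3) gives $\Phi\le\kappa\log(1/\sigma)+O(1)$.

Suppose $\kappa_0>0$. The cells $[n\sigma,(n+1)\sigma)$ to which $z^*$ gives probability above $L\sigma$ have total length at most $1/L$. Their total probability is therefore at most $\varepsilon_L+o(1)$, where $\varepsilon_L\to0$ as $L\to\infty$. The other cells give $\Phi\ge\kappa(1-\varepsilon_L-o(1))\log(1/(L\sigma))$. Now apply Theorem 3. ∎

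**Proof of Corollary 5:** Let $M=\lfloor z/\sigma\rfloor$, $p_n=P(M=n)$, and $\nu_n=P(M=n,s\ne\hat s)\le p_n/2$. Gibbs' inequality gives $\Phi\le\sum\nu_n\log(1/p_n)\le H(M)/2$. By (3), $H(M)\le I(x;z)+c_0+\log2$. The first claim now follows from Theorem 3. For the second, take $k=1$, so that $\Phi=0$. ∎

The lower bounds in Theorems 6 and 9 share one lemma. Write $\nabla_dg(u)=g(u)-g(u-d)$.

**Lemma 10** *Let $f_1$ be invertible, and let $\sigma$ run through a sequence along which $\delta=\delta(\sigma)\to0$ and $\Delta/\delta^2\to\Lambda<\infty$. Let $w$ be a positive multiple of $z$ whose density converges locally uniformly to a positive continuous density $\pi$. Let $u=\phi(t)-m(w)$, where $\phi$ is an increasing homeomorphism onto $\mathbb R$. The multiple, $\phi$ and $m$ may depend on $\sigma$. Suppose the conditional densities $p_w$ of $u$ satisfy*

$$(p_w-p_0)/\delta\to a(w,\cdot)\,p_0\quad\text{in }L^1(du),\text{ locally uniformly in }w,\tag{5}$$

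*where $p_0$ is a positive $C^2$ density and $\int|a|p_0\,du$ is locally bounded.*

*Then, along a subsequence, there are functions $b_\sigma(w)$ bounded in $L^2_{\rm loc}$, and functions $W_\sigma(w,u)$ with $|W_\sigma|\le b_\sigma/p_0$ converging weakly in $L^2_{\rm loc}$ to some $W$, such that the following hold.*

*(i) For all $\omega\in C_c^\infty(\mathbb R^2)$,*

$$\Lambda\ge\iint\big(a\omega+W\partial_u\omega-\tfrac12\omega^2\big)\,p_0(u)\pi(w)\,du\,dw.\tag{6}$$

*(ii) Given $w_1,\dots,w_4$, put $d_{ij}=m(w_j)-m(w_i)$ and $r_{ij}(u)=W_\sigma(w_j,u-d_{ij})-W_\sigma(w_i,u)$. For each $L$ and all sufficiently small $\delta$, if $|d_{12}|$, $|d_{34}|$ and all $b_\sigma(w_i)$ are at most $L$, then*

$$\int_{-L}^L\big|\nabla_{d_{34}}r_{12}-\nabla_{d_{12}}r_{34}\big|\,du\le C_L\delta.\tag{7}$$

**Proof of Lemma 10:** Choose $l_1,l_2,G$ within $\delta^3$ of the infimum in (2), as functions of $w$ and $t$. In the variable $u$, the fitted conditional distribution function is

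$$Q_w(u)=G\big(l_2(\phi^{-1}(u+m(w)))-l_1(w)\big).$$

Let $F$ be the distribution function of $p_0$. Let $\delta b_\sigma(w)$ be the total variation norm of the difference between the laws $Q_w$ and $F$, and set $W_\sigma=(Q_w-F)/(\delta p_0)$. By Pinsker's inequality and (5), $b_\sigma$ is bounded in $L^2_{\rm loc}$. So $W_\sigma$ has a weakly convergent subsequence.

For (i), apply $D(P\|Q)\ge\int g\,dP-\int(\exp g-1)\,dQ$ with $g=\delta\omega(w,\cdot)$. Integration by parts gives $\int\omega\,d(F-Q_w)=\delta\int W_\sigma\,\partial_u\omega\,p_0\,du$. Consequently,

$$\delta^{-2}D(p_w\|Q_w)\ge\int\big(a\omega+W_\sigma\partial_u\omega-\tfrac12\omega^2\big)p_0\,du-C\delta b_\sigma(w)-o(1).$$

Integrating over a compact set of $w$ that carries $\omega$, and passing to the limit, gives (6).

For (ii), put $\Gamma=F^{-1}\circ G$, $V_i=F^{-1}\circ Q_{w_i}$, and

$$S_{ij}(u)=\Gamma\big(\Gamma^{-1}(u)+l_1(w_i)-l_1(w_j)\big).$$

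The maps $S_{12}$ and $S_{34}$ commute, since $\Gamma$ conjugates both to translations. Also $S_{ij}(V_i(u))=V_j(u-d_{ij})$.

On compact intervals, the functions $W_i=W_\sigma(w_i,\cdot)$ have uniformly bounded supremum and total variation, and $V_i(u)=u+\delta W_i(u)+O(\delta^2)$. As $V_i$ is continuous, there is $u'=u+O(\delta)$ with $V_i(u')=u$. Thus

$$S_{ij}(u)=u-d_{ij}+\delta\big[W_j(u'-d_{ij})-W_i(u')\big]+O(\delta^2).$$

Apply this twice. Bounded variation gives $\int\sup_{|v|\le C\delta}|W_i(u+v)-W_i(u)|\,du=O(\delta)$ on compact intervals, so the $O(\delta)$ displacements of the arguments may be dropped. With an error $O(\delta^2)$ in $L^1[-L,L]$,

$$S_{34}S_{12}(u)=u-d_{12}-d_{34}+\delta\big[r_{12}(u)+r_{34}(u-d_{12})\big].$$

Subtracting the same formula for $S_{12}S_{34}$ gives (7). ∎

**Proof of Theorem 6:** Write $p=\exp\eta$. Integrating $p(t+v)\ge p(t)\exp(\eta'(t)v-Cv^2/2)$ over $v$ shows that $p\exp(\eta'^2/2C)$ is bounded. So $p$, $p'$ and $p''$ are bounded, and the density of $z$ converges uniformly to $p$. Integration by parts with cutoffs gives

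$$E\eta'=0,\quad E\eta'^2=-E\eta''<\infty,\quad E\ell=0,\quad Ee\ell=-1,\quad Ee^2\ell=0 .$$

*Step 1: a general lower bound.* Suppose (5) holds with $w=z$ and $a=a_1(w)a_2(u)$, where $a_1\in L^2(p)$ and $a_2\in L^2(p_0)$. Suppose also that $m(w+\sigma d)-m(w)\to d$ uniformly in $w$, for each $d$. Let $\ell_0=p_0'/p_0$, and let $a_2^\perp$ be the component of $a_2$ orthogonal to $\ell_0$ and $1+u\ell_0$ in $L^2(p_0)$. We claim that

$$\liminf\Delta/\delta^2\ge\tfrac12\operatorname{Var}_p(a_1)\,\|a_2^\perp\|^2.\tag{8}$$

We may assume the left side is finite and apply Lemma 10. Take $w_2=w_1+\sigma d$ and $w_4=w_3+\sigma d$, and integrate the difference in (7) against $\theta\in C_c^2(\mathbb R)$. The result is a function of $(w_1,w_3)$ bounded by $C\sum b_\sigma(w_i)$, and hence bounded in $L^2_{\rm loc}$. By (7) and Chebyshev's inequality, it tends to zero locally in measure. It therefore tends to zero in $L^1_{\rm loc}$. Its weak limit must vanish, which says that

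$$\int W(w,u)\big[\theta(u)-2\theta(u+d)+\theta(u+2d)\big]\,du$$

is almost everywhere constant in $w$. Dividing by $d^2$ and letting $d\to0$, the same holds for $\int W\theta''\,du$.

In (6), take $\omega=\omega_1(w)\omega_2(u)$, with $\omega_1\perp1$ in $L^2(p)$ and $\omega_2\perp\ell_0,\,1+u\ell_0$ in $L^2(p_0)$. The latter conditions say $\int\omega_2'p_0=\int u\omega_2'p_0=0$. So $\omega_2'p_0=\theta''$ for some $\theta\in C_c^2$, and the term containing $W$ vanishes. Test functions satisfying finitely many orthogonality conditions are dense in the subspace these conditions define. Letting $\omega_1\to a_1-Ea_1$ and $\omega_2\to a_2^\perp$ proves (8).

*Step 2: part (i).* Take $u=(t-z)/\sigma$, $p_0(u)=p_e(-u)$ and $\delta=\sigma$. The conditional density of $u$ is proportional to $p_0(u)p(z+\sigma u)$. Since $p''$ is bounded, (5) holds with $a=\eta'(z)u$. Then (8) is the required lower bound.

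For the upper bound, take functions $\alpha,\beta\in C_c^\infty(\mathbb R)$ and put

$$l_2(t)=t+\sigma\int_0^t\beta,\qquad l_1(z)=l_2(z)+\sigma^2\alpha(z).$$

Fit the density $p_e$ to $R=(l_1(z)-l_2(t))/\sigma$. By (2), and by Gibbs' inequality for the density of $z$,

$$\Delta\le E[\eta(t)-\eta(z)]+E\big[\log p_e(e)-\log p_e(R)-\log l_2'(t)\big].$$

With $g=\alpha(t)+\beta(t)e$, we have

$$R=e+\sigma g+\sigma^2\big(\alpha'(t)e+\tfrac12\beta'(t)e^2\big)+o(\sigma^2).$$

Moreover, $|R-e|\le C\sigma(1+|e|)$ and $|R-e-\sigma g|\le C\sigma^2(1+e^2)$. We may thus expand to second order by dominated convergence. The first-order terms cancel, leaving

$$\limsup2\Delta/\sigma^2\le E\big[\eta'^2+2\alpha'+\beta^2-\ell'g^2\big]=E\big[\eta'e+\beta+\ell g\big]^2 .$$

The equality uses $E\alpha'=-E\alpha\eta'$ and $-E\ell'g^2=E[\ell^2g^2+2\beta\ell g]$. Let $\alpha$ and $\beta$ tend in $L^2(p)$ to the optimal constant multiples of $\eta'$. The right side then tends to $c(e)E\eta'^2$.

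If $c(e)=0$, then $v+\beta+(\alpha+\beta v)\ell(v)\equiv0$ for some constants $\alpha,\beta$. If $\beta\ne0$, evaluation at $v=-\alpha/\beta$ gives $\alpha=\beta^2$. Then $\ell$ is constant, which is impossible. Hence $\beta=0$, $\ell$ is linear, and $e$ is Gaussian. The converse is immediate.

*Step 3: part (ii).* For small $\sigma$, define $\mu=\mu(z)$ by $\mu-\sigma^2\eta'(\mu)=z$, and set

$$\phi(t)=\frac t\sigma-\frac\sigma2\eta'(t),\qquad m(z)=\phi(\mu)+\frac{\sigma^3}4\eta'''(\mu),\qquad u=\phi(t)-m(z).$$

Then $m(z+\sigma d)-m(z)\to d$ uniformly. Put $v=(t-\mu)/\sigma$, so that $u=v(1+O(\sigma^2))+O(\sigma^3)$. Let $p_0$ be the standard Gaussian density. Given $z$, the density of $u$ is proportional to $p_0(u)\exp U$, where $U$ is the sum of the three terms

$$\begin{aligned}\eta(t)-\eta(\mu)-\sigma v\eta'(\mu)&\approx\tfrac12\sigma^2\eta''v^2+\tfrac16\sigma^3\eta'''v^3,\\ \tfrac12(u^2-v^2)&\approx-\tfrac12\sigma^2\eta''v^2-\tfrac14\sigma^3\eta'''(v^3+v),\\ -\log\big(\phi'(t)/\phi'(\mu)\big)&\approx\tfrac12\sigma^3\eta'''v .\end{aligned}$$

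The derivatives on the right are evaluated at $\mu$, and each error is $O(\sigma^4(1+v^4))$ uniformly in $z$. Hence

$$U=-\tfrac1{12}\sigma^3\eta'''(\mu)(u^3-3u)+O\big(\sigma^4(1+u^4)\big).$$

Boundedness of $\eta''$ also gives $|U|\le C\sigma^2(1+u^2)$. These two bounds show that the conditional density equals $p_0\cdot(1+\sigma^3a_\sigma)$, where

$$a_\sigma=-\tfrac1{12}\eta'''(\mu)(u^3-3u)+O(\sigma)\quad\text{in }L^3(p_0),\text{ uniformly in }z.$$

Since $\mu(z)\to z$ locally uniformly, (5) holds with $\delta=\sigma^3$. The polynomial $u^3-3u$ is orthogonal to $u$ and $1-u^2$ and has squared norm 6. So (8) gives the lower bound $\operatorname{Var}\eta'''/48$.

For the upper bound, use

$$\Delta\le I(z;u)=E\,D(P_{u|z}\|p_0)-D(P_u\|p_0).$$

Expand both divergences using $|(1+\xi)\log(1+\xi)-\xi-\xi^2/2|\le|\xi|^3$ for $\xi\ge-1$. This gives $I(z;u)=\frac1{48}\sigma^6\operatorname{Var}\eta'''(\mu(z))+o(\sigma^6)$, and the variance converges to $\operatorname{Var}\eta'''(t)$.

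Finally, if $\eta'''$ is constant, then it is zero because $\eta''$ is bounded, and $t$ is Gaussian. ∎

**Proof of Corollary 7:** The functions $l_2$ and $\phi$ in Steps 2 and 3 map onto $\mathbb R$. They therefore define reversed PNL laws $Q$ of $(x,y)$ with $D(P\|Q)=(1+o(1))\Delta$. Applying data processing to the outcome of the test gives $nD(P\|Q)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha$. ∎

For strong noise, center $t$ and put $\epsilon=1/\sigma$ and $w=\epsilon z=e+\epsilon t$. We build reversed models from flows. Let $p$ be a smooth positive density on a compact interval. Let $A$ be smooth, positive inside the interval, and zero at its ends. The map $l_2=\int dx/A$ is onto $\mathbb R$ and turns the flow $\Psi_\lambda$ of $A$ into translation by $\lambda$. So the images of any fixed density under $\Psi_{l_1(w)}$ form a reversed PNL model. With $g=-(Ap)'/p$, the image $q_\lambda$ of $p$ satisfies

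$$\log\frac{q_\lambda}{p}=\int_0^\lambda g\circ\Psi_{-v}\,dv=\lambda g-\tfrac12\lambda^2Ag'+O\big(\min(\lambda^2,|\lambda|^3)\big).\tag{9}$$

**Proof of Theorem 8:** Transform $x$ to be uniform on $(0,1)$, and write $t=f(x)$. In the mean-zero subspace of $L^2(0,1)$, let $K$ be the cone of all $g$ with $\int_0^xg\le0$ for every $x$. It is the polar of the cone of nonincreasing functions. The distance to a polar cone equals the norm of the projection onto the original closed convex cone (Moreau, 1962). So it suffices to prove

$$\Delta/\epsilon^2\to\tfrac12\operatorname{dist}(f,K\cup-K)^2.$$

*Upper bound.* The functions $g=-A'$, with $A$ as above, are dense in $K$. Indeed, a nonnegative element of $H_0^1$ is a limit of nonnegative test functions, to which we may add a small multiple of $x(1-x)$. Use (9) with $p=1$ and $\lambda=\pm\epsilon w$. Since $I(x;w)\le\epsilon^2\|f\|^2/2$ and $\int Ag'=\|g\|^2$,

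$$\Delta\le I(x;w)-E\log q_{\pm\epsilon w}(x)\le\tfrac12\epsilon^2\|f\mp g\|^2+o(\epsilon^2).$$

*Lower bound.* Take $Q_w$ within $\epsilon^3$ of the infimum in (2). Split $[0,1]$ into $N$ equal cells, and let $\bar p_w$, $\bar q_w$ and $\bar f$ be the step functions obtained by averaging $P_w$, $Q_w$ and $f$ over the cells. The laws $Q_w$ are stochastically ordered by $l_1(w)$, so $\bar q_w-\bar q_{w'}\in K\cup-K$ for all $w,w'$. By Bayes' formula and dominated convergence, $\bar p_w=1+\epsilon w\bar f+o(\epsilon)$ uniformly for $|w|\le L$. For such $w$ and $w'$, the error $c_w=(\bar p_w-\bar q_w)/\epsilon$ satisfies

$$\|c_w-c_{w'}\|\ge|w-w'|\operatorname{dist}(\bar f,K\cup-K)-o(1).\tag{10}$$

Let $\Omega=\{w:|w|\le L,\ D(P_w\|Q_w)\le\epsilon\}$. The second condition fails with probability $O(\epsilon)$. On $\Omega$, both $\bar p_w$ and $\bar q_w$ tend uniformly to 1, by Pinsker's inequality. Hence $D(P_w\|Q_w)\ge(\frac12-o(1))\epsilon^2\|c_w\|^2$ there. If $w'$ is an independent copy of $w$, then

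$$E\big[\|c_w\|^2;\ w\in\Omega\big]\ge\tfrac12E\big[\|c_w-c_{w'}\|^2;\ w,w'\in\Omega\big].$$

Insert (10), and let $\epsilon\to0$, $L\to\infty$ and $N\to\infty$, in that order. The limiting value of $E(w-w')^2$ is 2, which gives the bound. ∎

**Proof of Theorem 9:** The kernel $\tau$ is smooth, positive inside the interval, and zero at its ends. It is therefore not affine, so $\tau_\perp\ne0$. We use (9) with $A=\tau$, for which $g=t$. The density of $t$ given $w$ is proportional to $p(t)\exp(\epsilon wt-\epsilon^2t^2/2)$.

*Upper bound.* Let $Q_w$ be the image of the density proportional to $p\exp(\epsilon^2(\tau_\perp-t^2)/2)$ under the flow for time $\epsilon w+\epsilon^2\gamma w^2/2$. By (9), $\log(dP_w/dQ_w)$ equals a function of $w$ alone plus

$$U=\tfrac12\epsilon^2(w^2-1)\tau_\perp(t)+O\big(\epsilon^3(1+w^6)\big).$$

Thus $D(P_w\|Q_w)=\log E_{P_w}\exp(E_{P_w}U-U)$. For fixed $w$, this is $\frac18\epsilon^4(w^2-1)^2E\tau_\perp^2+o(\epsilon^4)$. By Hoeffding's lemma it is at most $(\sup U-\inf U)^2/8\le C\epsilon^4(1+w^{12})$. The density of $w$ is at most $C\exp(-w^2/4)$ and converges to the standard Gaussian density $\pi$. Dominated convergence gives $\limsup\Delta/\epsilon^4\le\frac14E\tau_\perp^2$.

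*Lower bound.* Apply Lemma 10 with $\delta=\epsilon^2$, $\phi=\int dt/\tau$ and $m(w)=\epsilon w$. Let $p_0$ be the density of $\phi(t)$, which is also the density of $u$ under $q_{\epsilon w}$. Identify functions of $t$ with functions of $u$ through $t=\phi^{-1}(u)$. Then $p_0'/p_0=-t$, and (9) shows that (5) holds with

$$a=\tfrac12\big[w^2(\tau-E\tau)-(t^2-Et^2)\big].$$

Here $d_{ij}=\epsilon(w_j-w_i)$. Integrate the difference in (7) against $\theta\in C_c^2(\mathbb R)$ and divide by $\epsilon$. Moving the difference operators onto $\theta$ shows that the result is locally bounded by $C\sum b_\sigma(w_i)$. Since $\delta/\epsilon\to0$, it tends to zero in $L^1_{\rm loc}(\mathbb R^4)$, as in Step 1 of the proof of Theorem 6. With $\Theta(w)=\int W(w,u)\theta'(u)\,du$, the weak limit gives

$$(w_4-w_3)\big(\Theta(w_2)-\Theta(w_1)\big)=(w_2-w_1)\big(\Theta(w_4)-\Theta(w_3)\big)$$

almost everywhere. So $\Theta$ is affine.

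In (6), take $\omega=\omega_1(w)\omega_2(u)$, with $\omega_1\perp1,w$ in $L^2(\pi)$ and $\omega_2\perp t$ in $L^2(p_0)$. Then $\omega_2'p_0=\theta'$ for a compactly supported $\theta$, and the term containing $W$ vanishes. Letting $\omega_1\to w^2-1$ and $\omega_2\to\tau_\perp/2$ yields

$$\Lambda\ge\tfrac12E\tau_\perp^2-\tfrac14E\tau_\perp^2=\tfrac14E\tau_\perp^2 .\qquad∎$$
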